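# The Covariance Extension Equation with Wrong Spectral Zeros: A Runge Phenomenon in Analytic Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Covariance Extension Equation produces an interpolant of degree at most $n$ for every choice of $n$ spectral zeros, and the eigenvalues of its solution $P$ have been proposed as a guide to model reduction. We ask what happens as $n$ grows if the chosen zeros are not the true ones. The data are scalar and exact, and the true spectral density is positive and analytic on the unit circle. When a fixed list of zeros and nodes is repeated, there is a sharp threshold given by a lemniscate. Below it the interpolants converge geometrically. Above it the innovation variance tends to zero geometrically along a subsequence. Among repeated choices, only the maximum-entropy choice converges for every such density. For rational densities we prove a water-filling formula for the error, uniformly over all zeros and nodes. For rational densities and repeated choices, the eigenvalues of $P$ have an exponential gap at the true degree below the threshold. Above it that gap disappears, and a positive fraction of the poles tends to the unit circle.

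## I. Introduction

Many methods of spectral estimation and system identification rest on the following interpolation problem. Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. Call $f_0$ a *source* if it is real, analytic in a neighborhood of $\overline{\mathbb D}$, satisfies $f_0(0)=\frac12$, and has spectral density $\phi_0:=2\operatorname{Re}f_0>0$ on $\mathbb T$. Given a self-conjugate list of nodes $z_0=0,z_1,\dots,z_n$ in $\mathbb D$, with repetitions allowed, find a real Carathéodory function $f$ of degree at most $n$ such that

$$\frac{f-f_0}{z\tau}\ \text{ is analytic in }\mathbb D,\qquad \tau(z):=\prod_{k=1}^n(z-z_k).\tag{1}$$

For $\tau=z^n$ this is Kalman's rational covariance extension problem [1]–[3]. General nodes give Nevanlinna–Pick interpolation with degree constraint [4], which underlies high-resolution spectral estimation [5]. In both cases the solutions are parameterized by a polynomial $\sigma$ of degree $n$, whose roots, the *spectral zeros*, may be placed freely in $\mathbb D$.

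The Covariance Extension Equation (CEE) was introduced by Byrnes and Lindquist [6] and extended to general nodes by Cui and Lindquist [7]. Its solution $P$ has rank $\deg f$, and [7] uses the small eigenvalues of $P$ to select a reduced order. In the order-detection experiments of [7], [8], the zeros are taken from the system that generated the data, possibly with a few added. In practice they are unknown. Does more data then compensate for wrong zeros, and does $P$ still reveal the true order?

Convergence is well understood for the maximum-entropy choice $\sigma=\tau$. For $\tau=z^n$ it is part of Szegő theory. The exact geometric rate is due to Nevai and Totik [9], the distribution of the poles to Mhaskar and Saff [10], and the combination with model reduction was analyzed in [11]. Orthogonal rational functions extend the convergence theory to general nodes [12], [13]. For arbitrary covariance extensions there is weak convergence, quantified by Karlsson and Georgiou [14]. We know of no earlier result that decides convergence on the circle when a positive fraction of the zeros differs from the nodes.

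It turns out that more data can make the estimate worse. The onset of divergence is governed by a lemniscate, as in the Runge–Walsh theory of linear interpolation [15]. Beyond the onset, positivity changes the picture. For a rational source, the estimate stays accurate in some frequency bands and degenerates into spikes in the others.

Section II reviews CEE. Section III finds the threshold for a general source and a repeated list of zeros and nodes. Section IV treats rational sources. There we estimate the error for arbitrary zeros and nodes, and then describe the poles and the eigenvalues of $P$ for repeated lists. Section V gives examples, and Section VI some conclusions.

## II. Preliminaries on the Covariance Extension Equation

A *Schur polynomial* is a real monic polynomial $p$ with all roots in $\mathbb D$, and $p_*(z):=z^{\deg p}p(1/z)$. A *design* is a pair $(\sigma,\tau)$ of Schur polynomials of the same degree $n\ge1$.

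Norms of functions are taken on $\mathbb T$ with respect to normalized arc length $\mu$. For $z\in\mathbb D$, put $\mathsf p_z(\xi):=(1-|z|^2)/|\xi-z|^2$ and $d\mu_z:=\mathsf p_z\,d\mu$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the source, and $X\asymp X'$ means $cX\le X'\le CX$.

### A. The interpolant

Let $J$ be the $n\times n$ upward shift, $h=(1,0,\dots,0)'$ and $\Gamma=J-\sigma h'$. In matrix formulas, a monic polynomial stands for the vector of its lower coefficients. CEE is the equation

$$P=\Gamma(P-Phh'P)\Gamma'+(u+U\sigma+U\Gamma Ph)(u+U\sigma+U\Gamma Ph)',$$

where $(u,U)$ is computed from the interpolation data. We need the following facts from [7, Section III-A and Theorems 8, 9].

**Theorem 1.** *For each source and design there are unique Schur polynomials $a,b$ of degree $n$ and a unique $\rho>0$ such that $f=b_*/(2a_*)$ satisfies (1) and $ab_*+ba_*=2\rho^2\sigma\sigma_*$. The corresponding solution of CEE is*

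$$P=\sum_{j\ge0}F^jkk'(F')^j,\qquad F=J-ah',\quad k=\rho(\sigma-a).$$

*Moreover, $\rho^2=1-h'Ph$ and $\operatorname{rank}P=\deg f$.*

Put $w:=\rho\sigma_*/a_*$. The estimated density is $\phi:=2\operatorname{Re}f=|w|^2$ on $\mathbb T$, and

$$2\operatorname{Re}f(z)=\int\phi\,d\mu_z,\qquad \log|w(z)|^2=\int\log\phi\,d\mu_z .\tag{2}$$

In particular $\int\phi\,d\mu=1$, and the innovation variance is $\rho^2=\exp\int\log\phi\,d\mu\le1$.

Let $w_0$ be the outer factor of $\phi_0$ with $w_0(0)>0$. It is analytic and zero-free near $\overline{\mathbb D}$. The true shaping filter is $v_0(z):=w_0(1/z)$, which equals $\bar w_0$ on $\mathbb T$.

By (1) and the maximum principle,

$$\left|\frac{2f-1}{2f+1}-\frac{2f_0-1}{2f_0+1}\right|\le2\left|\frac{\tau}{\tau_*}\right|\quad\text{in }\mathbb D.\tag{3}$$

Hence $\phi\,d\mu\to\phi_0\,d\mu$ weakly as $n\to\infty$, for any spectral zeros, if the nodes stay in a compact subset of $\mathbb D$.

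### B. Toeplitz and Hankel form of the solution

For $g=\sum g_iz^i$, define the lower triangular matrix $T_g=(g_{i-j})_{i,j\ge0}$ and the Hankel matrix $H_g=(g_{i+j+1})_{i,j\ge0}$. Identify a matrix $M$ with its generating function $M(z,\xi)=\sum M_{ij}z^i\xi^j$. Then $H_g$ corresponds to $(g(z)-g(\xi))/(z-\xi)$, and $T_gMT_{\tilde g}'$ to $g(z)M(z,\xi)\tilde g(\xi)$.

**Lemma 2.** *If $P$ is bordered by zeros, then*

$$P=T_{a_*}H_wH_w'T_{a_*}'=\tfrac12\big(T_{a_*}T_{b_*}'+T_{b_*}T_{a_*}'\big)-\rho^2T_{\sigma_*}T_{\sigma_*}'.\tag{4}$$

*Proof.* With $\pi(z)=(1,z,\dots,z^{n-1})$ we have $\pi(z)(I-zF)=a_*(z)h'$. Hence $w=\rho+zh'(I-zF)^{-1}k$, and column $j$ of $H_w$ has generating function $\pi(z)F^jk/a_*(z)$. Thus column $j$ of $T_{a_*}H_w$ is $F^jk$ followed by zeros, which gives the first equality. The second holds because $T_wT_w'+H_wH_w'$ and $T_f+T_f'$ both equal the Toeplitz matrix of $\phi$. ∎

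## III. The general analytic source

### A. A representation of the error

On $\mathbb T$ we measure the error by

$$\varepsilon:=\frac{|f-f_0|}{\sqrt{\phi\phi_0}},\qquad E:=\|\varepsilon\|_\infty .$$

This is a function of the hyperbolic distance between $f$ and $f_0$, a distance used for Schur approximants in [16], [13]. Define

$$\chi:=\frac{\sigma}{\tau_*},\qquad Y:=\frac{(f-f_0)a_*}{\rho z\tau w_0}.$$

Since $(f-f_0)a_*=\frac12b_*-f_0a_*$, the function $Y$ is analytic in every disc about $0$ in which $f_0$ and $1/w_0$ are analytic.

**Lemma 3.** *For every design, the following hold on $\mathbb T$:*

$$\varepsilon=|Y/\chi|,\qquad |\log(\phi/\phi_0)|\le2\varepsilon,\qquad |w/w_0|^{\pm1}\le1+2\varepsilon,\tag{5}$$

$$\phi\,(1+\varepsilon^2)\asymp1+|f|^2.\tag{6}$$

*Moreover,*

$$\|\log\phi+2\log^+\varepsilon\|_1\le C.\tag{7}$$

*Proof.* The first relation in (5) follows from the definitions. For $x=|w/w_0|$ we have $|x-x^{-1}|=|\phi-\phi_0|/\sqrt{\phi\phi_0}\le2\varepsilon$, which gives the other two.

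Next, $|f+\bar f_0|^2=|f-f_0|^2+\phi\phi_0=\phi\phi_0(1+\varepsilon^2)$. Since $|f+\bar f_0|\ge\max(\phi_0/2,\,|f|-|f_0|)$, this yields (6).

Finally, $1\le1+|f|^2\le|1+f|^2$ and $\int\log|1+f|\,d\mu=\log\frac32$. The logarithm of either side of (6) is therefore bounded in $L^1$, and (7) follows. ∎

Let $\Pi_-$ be the orthogonal projection of $L^2$ onto the span of the negative powers of $z$. Define the Hankel operator

$$\mathcal Hg:=\Pi_-(g/v_0),\qquad g\in H^2,$$

and put $y(z):=z^{-1}Y(1/z)$ and $\Theta:=za\tau/(a_*\tau_*)$. Note that $\Theta$ is a finite Blaschke product.

**Lemma 4.** *For every design, on $\mathbb T$,*

$$\frac{\chi w}{v_0}=\frac{aw_0}{\rho\tau_*}+y+\frac{\Theta w_0Y}{v_0}.\tag{8}$$

*Consequently,*

$$y+\mathcal H(\Theta w_0Y)=\mathcal H(\chi w),\tag{9}$$

$$\|Y\|_2\asymp\|\mathcal H(\chi w)\|_2,\qquad \|\mathcal H\chi\|_2\le C(1+E)\|Y\|_2.\tag{10}$$

*Proof.* On $\mathbb T$ we have $\bar w=\rho\sigma/a$ and $\bar\chi=\sigma_*/\tau$. Hence

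$$f-f_0=\frac{\rho z\tau w_0Y}{a_*},\qquad \overline{f-f_0}=\frac{\bar w\bar w_0\,y}{\chi}.$$

These two expressions add up to $|w|^2-|w_0|^2$. Multiplying by $\chi/(\bar w\bar w_0)=a/(\rho\tau_*v_0)$ gives (8), and applying $\Pi_-$ gives (9).

We now use the elementary case of the Helson–Szegő angle estimate [17]. Since $\phi_0w_0/v_0=w_0^2$ is analytic,

$$\mathcal H(\Theta w_0Y)=\Pi_-\Big[\Big(1-\frac{\phi_0}{\max\phi_0}\Big)\frac{w_0}{v_0}\,\Theta Y\Big].$$

Its norm is at most $(1-\min\phi_0/\max\phi_0)\|Y\|_2$. As $\|y\|_2=\|Y\|_2$, the first part of (10) follows from (9). The second follows from $\mathcal H\chi=\Pi_-\big(w^{-1}\mathcal H(\chi w)\big)$ and (5). ∎

### B. Repeated designs

Fix Schur polynomials $s,t$ of the same degree $d\ge1$. The *repeated design* is the sequence

$$\sigma=s^m,\qquad\tau=t^m,\qquad n=md,\qquad m=1,2,\dots$$

Covariance extension is the case $t=z^d$. For repeated designs we attach a subscript $m$ where needed, and constants may also depend on $s$ and $t$. Put

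$$q:=s/t_*,\qquad q_0:=\min_{\mathbb T}|q|,$$

so that $\chi=q^m$. For $l>0$, the open set $\Omega_l:=\{|z|>1\}\cup\{|q|>l\}$ is connected, by the maximum principle. The *level* of the source is

$$L:=\inf\{l>0:\ 1/v_0\text{ continues holomorphically to }\Omega_l\}.$$

Since $1/v_0$ is analytic across $\mathbb T$, we have $L<\max_{\mathbb T}|q|$. If $v_0$ is rational and nonconstant, $L$ is the largest value of $|q|$ at a zero of $v_0$.

**Proposition 5.** *For every source and repeated design,*

$$\limsup_{m\to\infty}\|\mathcal Hq^m\|_2^{1/m}\ge L.\tag{11}$$

*There is also an $R>1$ such that, for every $l>L$ and some $C_l$ independent of $m$,*

$$\max_{|z|\le R}|Y_m(z)|\le C_l\,l^m.\tag{12}$$

*Proof.* For (11) we use a Jacobi series, as in [15]. Let $g_m=\mathcal Hq^m$, so that $g_{m+1}=\Pi_-(qg_m)$. The function

$$p_m:=t_*(qg_m-g_{m+1})=sg_m-t_*g_{m+1}$$

lies in $H^2$ and contains no power above $z^{d-1}$. It is thus a polynomial of degree less than $d$, and $\|p_m\|_2\le C\|g_m\|_2$. For $|z|>1$, telescoping gives

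$$\frac1{v_0}-\frac1{v_0(\infty)}=g_0=\sum_{m<M}\frac{p_m}{s\,q^m}+\frac{g_M}{q^M}.$$

Let $l$ exceed the left side of (11). The series then converges locally uniformly on $\{|q|>l\}$, and the remainder tends to zero at the points of that set with $|z|>1$. Hence $1/v_0$ continues to $\Omega_l$, and $L\le l$.

For (12), observe that on $\mathbb T$

$$\operatorname{Re}\frac{zq'}{q}=\frac12\sum_{s(\zeta)=0}\mathsf p_\zeta+\frac12\sum_{t(\zeta)=0}\mathsf p_\zeta>0 .$$

We can therefore fix $1<R<R_1<R_0$ such that $f_0$ and $w_0^{\pm1}$ are analytic for $|z|<R_0$, and $|q|$ increases along radii in $1/R_0\le|z|\le1$.

Let $L<l'<l$. The continuations of $1/v_0$ to $\{|z|>1/R_0\}$ and to $\Omega_{l'}$ agree on the overlap, since a radial segment joins each point of the overlap to $\{|z|>1\}$ within it. Thus $1/v_0$ is holomorphic outside

$$K=\{|z|\le1/R_0,\ |q|\le l'\}.$$

Choose a cycle $\gamma$ in $\{|z|<1/R_1,\ |q|<l\}\setminus K$ that winds once around each point of $K$. For $g\in H^2$ and $|z|\ge1/R$,

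$$(\mathcal Hg)(z)=\frac1{2\pi i}\int_\gamma\frac{g(\xi)}{v_0(\xi)}\,\frac{d\xi}{z-\xi}.$$

On $\gamma$ we have $|g|\le C\|g\|_2$. Since $\|w\|_2=1$, it follows that for $|z|\ge1/R$

$$|\mathcal H(q^mw)|\le C_l\,l^m,\qquad|\mathcal H(\Theta w_0Y)|\le C_l\|Y\|_2 .$$

Now (10) gives $\|Y\|_2\le C_l\,l^m$, and then (9) gives $|y|\le C_l\,l^m$ on $|z|=1/R$. This proves (12). ∎

### C. Main theorems

**Theorem 6.** *Consider any source and any repeated design.*

*(i) If $L<q_0$, then*

$$\limsup_{m\to\infty}\|f_m-f_0\|_\infty^{1/m}=\limsup_{m\to\infty}E_m^{1/m}=L/q_0 .$$

*(ii) If $L>q_0$, then*

$$\liminf_{m\to\infty}\,(1-h'P_mh)^{1/m}<1 .$$

*In particular, $\phi_m$ does not converge uniformly to $\phi_0$.*

*Proof.* Put $E_*=\limsup E_m^{1/m}$. By (5) and (12), $E_*\le L/q_0$. We claim that

$$E_*\le1\quad\Longrightarrow\quad E_*=L/q_0.\tag{13}$$

Suppose instead that $E_*\le1$ and $E_*q_0<L$. By (5), there are $l_1\in(0,L)$ and a short closed arc $I$ around a minimum point of $|q|$ such that $|Y_m|\le l_1^m$ on $I$ for large $m$.

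Apply the two-constants theorem [18] in $\{|z|<R\}\setminus I$. The harmonic measure of $I$ is at least some $\theta\in(0,1)$ at all points of $\mathbb T\setminus I$. With (12), this gives

$$\|Y_m\|_\infty\le l_1^{m\theta}(C_l\,l^m)^{1-\theta}$$

for every $l>L$ and large $m$. Hence $\limsup\|Y_m\|_2^{1/m}\le l_1^\theta L^{1-\theta}<L$. Since $E_*\le1$, the second part of (10) now contradicts (11). This proves (13).

Statement (i) follows, because (5) gives $\|f-f_0\|_\infty\asymp E$ when $E\le1$.

If $L>q_0$, then (13) forces $E_*>1$. Suppose that (ii) fails, so that $\log\rho_m=o(m)$. By (7), $\int\log^+\varepsilon_m\,d\mu=o(m)$.

On $\mathbb T$ we have $\varepsilon_m=|Z_m|$, where $Z_m=Y_m(t_*/s_*)^m$. By (12), $Z_m$ is analytic and bounded by $C^m$ on a fixed disc $|z|\le R'$ with $R'>1$. By subharmonicity, $\max_{|z|=x}\log^+|Z_m|=o(m)$ for each fixed $x\in(0,1)$. The three-circles theorem gives

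$$\log E_*\le\frac{\log(1/x)}{\log(R'/x)}\,\log C .$$

Letting $x\to1$ yields $E_*\le1$, a contradiction. ∎

For $s=t=z$, part (i) recovers the rate of [9]. Part (ii) has no counterpart in maximum-entropy theory, as the next result shows.

**Corollary 7.** *A repeated design gives uniform convergence for every source if and only if $s=t$. If $s\ne t$, there are sources of degree two with $L>q_0$ and with $\|\phi_0-1\|_\infty$ arbitrarily small.*

*Proof.* If $s=t$, then $|q|=1$ on $\mathbb T$, so $L<1=q_0$.

If $s\ne t$, then $s_*/t_*$ is nonconstant, analytic and zero-free on $\overline{\mathbb D}$, so $|q|=|s_*/t_*|$ is nonconstant on $\mathbb T$. Hence $|q(\beta)|>q_0$ for some nonreal $\beta\in\mathbb D$. Put $S=(z-\beta)(z-\bar\beta)$ and $v_0=\rho_0S/A$. Here $A$ is a quadratic Schur polynomial coprime to $S$ and close to it, and $\rho_0$ normalizes the variance. ∎

## IV. Rational sources

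Throughout this section,

$$v_0=\rho_0S/A,\qquad f_0=B_*/(2A_*),$$

where $S,A,B$ are Schur polynomials of degree $r\ge1$, and $S$ and $A$ are coprime. Let $\beta_j$ be the distinct zeros of $S$, let $\nu_j$ be their multiplicities, and put $\nu=\max\nu_j$.

### A. The error for an arbitrary design

The polynomial $b_*A_*-a_*B_*$ has degree at most $n+r$ and is divisible by $z\tau$. Therefore

$$Y=Q/S_*,\qquad\deg Q<r.\tag{14}$$

Moreover, the kernel of $\mathcal H$ is $SH^2$. All norms on the finite-dimensional quotient are equivalent, so

$$\|\mathcal Hg\|_2\asymp\max_j\,[g]_j,\qquad[g]_j:=\max_{0\le i<\nu_j}|g^{(i)}(\beta_j)|.\tag{15}$$

If $S$ divides $\sigma$, then (10) gives $f=f_0$. Otherwise the function

$$M(x):=\max_j\,[\chi]_j\exp\Big(-\int\log^+\frac{x}{|\chi|}\,d\mu_{\beta_j}\Big),\qquad x>0,$$

is positive, continuous and nonincreasing. We call its unique fixed point $\ell$ the *water level*. It depends only on the design and the true zeros. By monotonicity, for any $D\ge1$,

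$$D^{-1}\le x/M(x)\le D\quad\Longrightarrow\quad D^{-1}\le x/\ell\le D.\tag{16}$$

**Theorem 8.** *For a rational source there are constants $c,C>0$, depending only on the source, such that every design with $S\nmid\sigma$ satisfies*

$$c\,n^{1-\nu}\ell\le\|\chi\varepsilon\|_\infty\le C\,n^{\nu-1}\ell,\tag{17}$$

$$\Big\|\log\frac{\phi}{\phi_0}+2\log^+\frac{\ell}{|\chi|}\Big\|_1\le C\big(1+(\nu-1)\log n\big).\tag{18}$$

Thus $\phi$ is close to $\phi_0$ wherever $|\chi|\gg n^{\nu-1}\ell$. Where $|\chi|<\ell$, it is depressed by the factor $|\chi|^2/\ell^2$ in logarithmic mean. If the true zeros are simple, the factors involving $n$ disappear.

*Proof.* Put $x=\|Y\|_\infty=\|\chi\varepsilon\|_\infty$. By (14), (10) and (15),

$$x\asymp\|Y\|_2\asymp\max_j\,[\chi w]_j>0.\tag{19}$$

Factoring $Q$ gives $\|Q\|_\infty\le2^{r-1}\exp\int\log|Q|\,d\mu$, so $\|\log(|Y|/x)\|_1\le C$. We may therefore replace $|Y|$ by $x$ in (7):

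$$\big\|\log\phi+2\log^+(x/|\chi|)\big\|_1\le C.\tag{20}$$

By (2), it follows that

$$M(x)\asymp\max_j\,[\chi]_j\,|w(\beta_j)|.\tag{21}$$

To compare (19) and (21), we bound the derivatives of $w$. On a fixed disc of radius less than one containing all $\beta_j$, we have $|w|\le C$ and $|\chi|\le C^n$ for every design. Cauchy's estimates and (19) give $x\le C^n$.

Since $\int\log|\sigma|\,d\mu=0$ and $|\sigma|,|\tau|\le2^n$ on $\mathbb T$, we also have $\int\log^+(1/|\chi|)\,d\mu\le2n\log2$. Thus (20) gives $\|\log\phi\|_1\le Cn$.

By the Herglotz formula for $\log w$, its derivatives of order less than $\nu$ at $\beta_j$ are $O(n)$. For $i<\nu$, the $i$th derivatives of $(w/w(\beta_j))^{\pm1}$ at $\beta_j$ are then $O(n^i)$. Leibniz' rule yields

$$c\,n^{1-\nu}[\chi]_j|w(\beta_j)|\le[\chi w]_j\le C\,n^{\nu-1}[\chi]_j|w(\beta_j)|.$$

Combining this with (19), (21) and (16) proves (17). Replacing $x$ by $\ell$ in (20) then gives (18). ∎

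### B. Spectrum and poles above the threshold

Consider a repeated design with $L=\max_j|q(\beta_j)|>q_0$. Let $\kappa$ be the unique positive solution of

$$\kappa=\max_j|q(\beta_j)|\,e^{-G(\beta_j)},\qquad G(z):=\int\log^+\frac{\kappa}{|q|}\,d\mu_z.\tag{22}$$

If $\kappa\le q_0$, then $G=0$ and $\kappa=L$, which is impossible. Hence $G>0$ in $\mathbb D$ and $q_0<\kappa<L$. Define the *flooded band* $W$ and a level curve $\mathcal C$ by

$$W:=\{z\in\mathbb T:|q|<\kappa\},\qquad\mathcal C:=\{z\in\mathbb D:|q|e^{-G}=\kappa\}.$$

Both $W$ and its complement in $\mathbb T$ contain arcs, and $|q|=\kappa$ at only finitely many points of $\mathbb T$.

**Theorem 9.** *For a rational source and a repeated design with $L>q_0$, the following hold as $m\to\infty$.*

*(i) $\phi_m\to\phi_0$ geometrically, uniformly on compact subsets of $\{z\in\mathbb T:|q|>\kappa\}$. Moreover,*

$$\frac1m\log\phi_m\to-2\log^+\frac{\kappa}{|q|}\ \text{ in }L^1,\qquad(1-h'P_mh)^{1/m}\to e^{-2G(0)}<1 .$$

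*(ii) $\|\phi_m-\phi_0\|_1\to2\int_W\phi_0\,d\mu>0$.*

*(iii) The normalized counting measures of the zeros of $a_m$ converge weakly to a probability measure carried by $W\cup\mathcal C$. On $W$, its density with respect to $\mu$ is*

$$\frac1d\left[\sum_{t(\zeta)=0}\mathsf p_\zeta(z)+2\int\frac{\log^+(|q(\xi)|/\kappa)}{|\xi-z|^2}\,d\mu(\xi)\right]>0.\tag{23}$$

*Proof.* For $m\ge\nu$ we have $|q(\beta_j)|^m\le[q^m]_j\le Cm^{\nu-1}|q(\beta_j)|^m$. Hence $\kappa^m\le M(\kappa^m)\le Cm^{\nu-1}\kappa^m$, and (16) gives $\log\ell_m=m\log\kappa+O(\log m)$. Statement (i) now follows from Theorem 8, (5) and (2).

By (i), $\phi_m$ tends in measure to $0$ on $W$ and to $\phi_0$ elsewhere. Both densities have integral one, so $\|\phi_m-\phi_0\|_1=2\int(\phi_0-\phi_m)^+d\mu$. Dominated convergence proves (ii).

For (iii), put $V_m=m^{-1}\log|a_m/\rho_m|$. By (i) and (2), $m^{-1}\log|w_m|\to-G$ in $\mathbb D$. Since $a(z)/\rho=\sigma(z)/w(1/z)$,

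$$V_m(z)\to V(z):=\log|s(z)|+G(1/z),\qquad|z|>1.$$

Inside the disc we use (8), which is now an identity of rational functions. Multiplied by $S$, it reads

$$\frac{Sw_0\,a_m}{\rho_m t_*^m}=\frac{A}{\rho_0}q^mw_m-z^{r-1}Q_m(1/z)-\frac{A}{\rho_0}\Theta_mw_0Y_m .$$

Let $x_m=\|Y_m\|_\infty$, so that $x_m^{1/m}\to\kappa$ by (17). Every subsequence has a further subsequence along which $Q_m/x_m$ tends to a nonzero polynomial and the counting measures tend weakly to some $\omega$.

Since $|\Theta_m|\le|t/t_*|^m\to0$ in $\mathbb D$, the last term above is $o(x_m)$. Comparing the other two terms along the subsequence gives

$$V_m\to V:=\log|t_*|+\max\{\log|q|-G,\ \log\kappa\}$$

in $\mathbb D$, outside $\mathcal C$ and a finite set. The set $\mathcal C$ has zero area, since $\log|q|-G$ is harmonic and nonconstant off the zeros of $s$. Thus $V_m\to V$ almost everywhere.

Weak convergence of the counting measures implies local $L^1$ convergence of their logarithmic potentials, and $m^{-1}\log\rho_m$ converges. Therefore $\omega=(2\pi d)^{-1}\nabla^2V$, independently of the subsequence. Since $V$ is locally bounded, $\omega$ has no atoms.

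The function $V$ is harmonic off $\mathbb T\cup\mathcal C$. It is also harmonic across the arcs where $|q|>\kappa$. Indeed, $G$ vanishes there and continues by odd reflection, and $G(\bar z)=G(z)$.

It remains to examine $W$. Put $G_1(z)=\int\log^+(|q|/\kappa)\,d\mu_z$, so that $G=\log\kappa-\log|s_*/t_*|+G_1$. Near a point of $W$,

$$V=\begin{cases}\log\kappa+\log|t_*|,&|z|<1,\\ \log\kappa+\log|t|+G_1(1/z),&|z|>1.\end{cases}$$

This function is continuous across $W$, and the jump of its radial derivative is the bracket in (23). ∎

By (3), the power $\int_W\phi_m\,d\mu$ still converges to its true value. Since $\phi_m\to0$ in measure on $W$, that power concentrates on sets of vanishing measure. These are spurious spectral lines.

### C. The eigenvalues of the solution

We now turn to order detection. The proof of the following proposition is given in the appendix.

**Proposition 10.** *For a Schur polynomial $p$ and $r\ge1$, there is a $c=c(p,r)>0$ such that, for all $m\ge1$ and all polynomials $Q$ of degree less than $r$,*

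$$\|p^mQ\|_2^2\ge c\,m^{-1/2}\|p^mQ\|_\infty^2,\qquad\|p^mQ\|_2^2\ge c\,m^{-r}\|p^m\|_\infty^2\|Q\|_\infty^2.\tag{24}$$

**Theorem 11.** *Consider a rational source of degree $r$ and a repeated design. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $P_m$.*

*(i) If $L<q_0$ and $L/q_0<\theta<1$, then for all large $m$,*

$$\lambda_r\ge c\,m^{-r}\lambda_1,\qquad\lambda_{r+1}\le\theta^{2m}\lambda_1 .$$

*(ii) If $L>q_0$, then for all large $m$,*

$$\operatorname{trace}P_m\ge c\sqrt m\,\lambda_1 .$$

*In case (ii), for each fixed $i$, the $i$ largest eigenvalues carry a fraction $O(m^{-1/2})$ of the trace, and $\lambda_i\ge c\,m^{-1/2}\lambda_1$ for large $m$. Hence there is no exponential gap at any fixed index.*

*Proof.* (i) By Lemma 2, the numbers $\sqrt{\lambda_i}/\rho$ are the singular values of $\rho^{-1}T_{a_*}H_w$. Put $\psi=\log(w/w_0)$. The entries of $H_\psi$ are Fourier coefficients of $2\operatorname{Re}\psi=\log(\phi/\phi_0)$, so $\|H_\psi\|\le2E$ by (5). Generating functions give

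$$H_{e^\psi}=\int_0^1T_{e^{x\psi}}H_\psi T_{e^{(1-x)\psi}}'\,dx,\qquad H_w=T_{e^\psi}H_{w_0}+H_{e^\psi}T_{w_0}' .$$

Thus $\|H_{e^\psi}\|\le2Ee^E$, and

$$\rho^{-1}T_{a_*}H_w=T_{\sigma_*/w_0}H_{w_0}+T_{\sigma_*/w}H_{e^\psi}T_{w_0}' .$$

For $E\le1$, the second term has norm at most $CE\|\sigma\|_\infty$.

By Kronecker's theorem, $H_{w_0}$ has rank $r$ and range $\{Q/A_*:\deg Q<r\}$. The operator $T_{\sigma_*/w_0}$ maps $Q/A_*$ to $\sigma_*Q/(\rho_0S_*)$. By the second inequality in (24), the first term therefore has exactly $r$ nonzero singular values, all between $c\,m^{-r/2}\|\sigma\|_\infty$ and $C\|\sigma\|_\infty$.

By Theorem 6, $\limsup E_m^{1/m}=L/q_0<\theta$. Weyl's perturbation inequality for singular values now proves (i).

(ii) We first bound $\lambda_1$. By (4), $\lambda_1\le\|a\|_\infty\|b\|_\infty$. By (5) and (6), on $\mathbb T$,

$$|a|^2+|b|^2=|a|^2(1+4|f|^2)\asymp\rho^2\big(|s^m|^2+|t^mY|^2\big).$$

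In view of (14), the first inequality in (24) applies to both terms on the right. Hence

$$\|a\|_2^2+\|b\|_2^2\ge c\,m^{-1/2}\lambda_1.\tag{25}$$

Next we bound the trace from below. By (4), for $z\in\mathbb D$,

$$P(z,\bar z)=|a_*(z)|^2\,\frac{2\operatorname{Re}f(z)-|w(z)|^2}{1-|z|^2}.\tag{26}$$

The Blaschke product $t/t_*$ satisfies $|t/t_*|\le1-c(1-|z|)$, and $|(2f_0-1)/(2f_0+1)|$ is bounded away from one. By (3), we can fix $N$ so large that, for all large $m$,

$$c\le\operatorname{Re}f\le|f|\le C\qquad\text{on }|z|=1-N/m.\tag{27}$$

To estimate the numerator in (26), we use the identity behind the Richter–Sundberg formula for local Dirichlet integrals [19]. Let $\Lambda(x)=x-1-\log x\ge0$. By (2) and $\mathsf p_z\ge(1-|z|^2)/4$,

$$\begin{aligned}
\frac{2\operatorname{Re}f(z)}{|w(z)|^2}-1&=\int\Lambda\Big(\frac{\phi}{|w(z)|^2}\Big)d\mu_z
\ge\frac{1-|z|^2}{4}\int\Lambda\Big(\frac{\phi}{|w(z)|^2}\Big)d\mu\\
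&=\frac{1-|z|^2}{4}\Big[\Lambda\big(|w(z)|^{-2}\big)+\log\rho^{-2}\Big].
\end{aligned}$$

By Theorem 9, $\log\rho^{-2}\ge cm$. The last expression is thus at least a positive constant on $|z|=1-N/m$. Together with (27), this gives $2\operatorname{Re}f-|w|^2\ge c$ on that circle. Since $b_*=2fa_*$, it follows from (26) that there

$$P(z,\bar z)\ge cm\big(|a_*(z)|^2+|b_*(z)|^2\big).$$

The mean of the left side over this circle is at most $\operatorname{trace}P$. The mean of the right side is at least $cm(1-N/m)^{2n}(\|a\|_2^2+\|b\|_2^2)$, and $(1-N/m)^{2n}\to e^{-2Nd}$. With (25), we obtain $\operatorname{trace}P\ge c\sqrt m\,\lambda_1$.

The final assertions follow from this bound and $n\lambda_i\ge\operatorname{trace}P-(i-1)\lambda_1$. ∎

## V. Some examples

### A. A first-order autoregression

Let $v_0=\rho_0z/(z-\alpha)$, where $\alpha$ is real, $0<|\alpha|<1$ and $\rho_0^2=1-\alpha^2$. The maximum-entropy solution recovers this source exactly from one covariance lag.

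Now match $n$ lags with $\sigma=(z-\zeta)^n$, where $0<\zeta<1$. Here $Y$ is constant and $\mathcal Hg=-\alpha g(0)/(\rho_0z)$. Since $\Theta(0)=0$, equation (9) gives the exact formula

$$\varepsilon(z)=|\alpha|\,\frac{\rho}{\rho_0}\left|\frac{\zeta}{z-\zeta}\right|^n .$$

We have $L=\zeta$ and $q_0=1-\zeta$. At $\zeta=\frac12$ the formula gives $E=|\alpha|\rho/\rho_0$. This cannot tend to zero, since $E\to0$ would force $\rho\to\rho_0$. Hence the interpolants converge uniformly if and only if $\zeta<\frac12$.

For $\zeta>\frac12$, a band around $z=1$ is flooded and the eigenvalue gap at order one disappears. This happens however small $\alpha$ is.

### B. One wrong zero and many wrong zeros

Take a source of degree one with zero $\beta=0.75$, and let $\tau=z^n$. For $\sigma=z^{n-1}(z-0.9)$, Theorem 8 gives $E=O(0.75^n)$, so a single wrong guess does no lasting harm. For $\sigma=(z-0.9)^n$, we have $L=0.15>0.1=q_0$, and the innovation variance collapses.

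### C. Moving the nodes but not the zeros

Let $s=z$ and $t=z-\zeta$ with $0<\zeta<1$. This fits an all-pole model to filter-bank data. For a source of degree one with zero $\beta\in(0,1)$,

$$L=\frac{\beta}{1-\zeta\beta},\qquad q_0=\frac1{1+\zeta}.$$

The estimates converge for $\beta<1/(1+2\zeta)$. For larger $\beta$, a band around $z=-1$ is flooded. Moving the spectral zeros together with the nodes restores convergence, by Corollary 7.

## VI. Concluding remarks

Every choice of spectral zeros gives a valid interpolant, but not every choice gives a consistent estimate. For rational sources and repeated designs, the same threshold governs the convergence of the estimate and the order test based on the eigenvalues of $P$. The threshold depends on the true zeros and not on the true poles. On the wrong side of it, the failure shows in CEE itself, since $h'Ph$ tends to one geometrically.

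We have not decided the case $L=q_0$ in general. For nonrational sources, we have proved collapse only along a subsequence. Estimated data and the multivariable CEE of [7] are not treated here.

## Appendix

### Proof of Proposition 10

Assume $Q\ne0$, fix $\xi\in\mathbb T$, and put $\delta=m^{-1/2}$. The function $\log|p|$ is smooth on $\mathbb T$. Let $I$ be an arc of length $\delta$ starting at $\xi$, in a direction in which the derivative of $\log|p|$ at $\xi$ is nonnegative. Taylor's formula gives $|p|^m\ge c|p(\xi)|^m$ on $I$.

Since $Q$ has fewer than $r$ zeros, there is a set $I'\subset I$ of length at least $\delta/2$ whose distance from each zero is at least $c\delta$. Factoring $Q$ gives

$$|Q(\zeta)|\le|Q(z)|\Big(1+\frac{|\zeta-z|}{c\delta}\Big)^{r-1},\qquad z\in I',\ \zeta\in\mathbb T.$$

For the first inequality in (24), let $\xi=\zeta$ maximize $|p^mQ|$. Then $|p^mQ|\ge c\|p^mQ\|_\infty$ on $I'$.

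For the second, let $\xi$ maximize $|p|$ and let $\zeta$ maximize $|Q|$. Then $|p^mQ|\ge c\,\delta^{r-1}\|p^m\|_\infty\|Q\|_\infty$ on $I'$.

Squaring and integrating over $I'$ proves both inequalities. ∎
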